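\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rank}{rank}
\def\R{\mathbb{R}}
\def\cS{\mathcal{S}}
\newcommand{\keywords}[1]{\textbf{\textit{Keywords---}} #1}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\title{The Cost of a Cardinality Constraint in Extended Formulations\\ of Multilinear Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\allowdisplaybreaks

\begin{abstract}
When the number $m$ of monomials is fixed, disjunctive programming describes the convex hull of a cardinality constrained multilinear set by making many copies of its $n$ binary variables. We ask how many inequalities per variable an extended formulation really needs. For $n\ge 4^m$ we show that the worst-case answer is $2^{m-o(m)}$, while an absolute constant suffices without the cardinality constraint. We also give families for which one cardinality constraint raises the extension complexity from $O(n)$ to $\Omega(n^2/\log^3 n)$. Enforcing the known two-monomial description on all pairs of monomials can require $m^2n$ inequalities, up to logarithmic factors. For nested monomials, in contrast, the worst-case extension complexity is $\Theta(n\log n)$.
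\end{abstract}
\keywords{binary polynomial optimization, cardinality constraint, extension complexity}

\section{Introduction}

A common way to optimize a polynomial over binary vectors $x$ is to give each of its monomials $\prod_{j\in S_i}x_j$ a variable $\delta_i$ of its own. The objective becomes linear, and the difficulty moves to the set of feasible pairs $(\delta,x)$, known as the \emph{multilinear set} \cite{dk}. Bounding the number of ones in $x$ leads to the \emph{cardinality constrained multilinear set} (CCMS). In the complemented variables $z_j=1-x_j$ used in \cite{nested,two}, this is
\[
X^{l,u}=\Big\{(\delta,z)\in\{0,1\}^{m+n}:\ \delta_i=\prod_{j\in S_i}(1-z_j),\ i=1,\dots,m,\quad l\le\sum_{j=1}^n z_j\le u\Big\}.
\]
The unconstrained multilinear set is $X^{0,n}$.

The convex hull of $X^{0,n}$ has $O(n)$ facets when $m=2$ \cite{crama} or when the sets $S_i$ are nested \cite{ffm}. Fischer, Fischer and McCormick \cite{ffm} treated nested monomials over matroids, and Chen, Dash and G\"unl\"uk described $\conv(X^{l,u})$ for nested sets \cite{nested} and, using two auxiliary variables, for $m=2$ \cite{two}. These descriptions have exponentially many inequalities.

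Chen et al.\ also point out that Balas' disjunctive model \cite{balas} gives a compact formulation for every fixed $m$. One closes the family under intersection and makes a copy of $z$ for every value of the enlarged vector $\delta$. The size is linear in $n$, but the number of copies can be doubly exponential in $m$. A dynamic program that records the monomials already set to zero and the number of ones gives size $O(2^mn^2)$ by the method of \cite{mrc}. Capelli, Del Pia and Di Gregorio \cite{cdd} obtained formulations of polynomial size for $\beta$-acyclic families and for families of logarithmic incidence treewidth, with or without cardinality constraints.

All these constructions pay for the cardinality constraint with a large factor, and it is natural to ask whether they must. For other polytopes a constraint of this kind can be expensive, as the exact matching polytope shows \cite{jsy}. Conforti, Di Summa and Faenza \cite{cdf} proved that Balas' model for two arbitrary polytopes is essentially optimal in its number of additional variables. We are not aware of a previous lower bound that isolates the cost of the cardinality constraint for multilinear sets.

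We determine the exponential order of this cost. Let $\tau(m,n)$ be the largest extension complexity of a CCMS with at most $m$ monomials and at most $n$ variables $z_j$. Our main result is that, for large $m$ and all $n\ge4^m$,
\[
2^{\,m-4\sqrt{m\log m}}\;n\ \le\ \tau(m,n)\ \le\ O(m^22^m n).
\]
In the same range, $O(n)$ inequalities suffice for $X^{0,n}$, with a constant independent of $m$. Thus the dependence on $m$ is additive without the cardinality constraint and multiplicative with it. The lower bound holds for all linear extended formulations and needs no complexity assumption. The same argument shows that a cardinality constraint can nearly square the extension complexity. It also determines, up to logarithmic factors, the worst-case size of the relaxation suggested in \cite{two}, in which the two-monomial description is imposed on every pair of monomials.

Section \ref{sec:prelim} fixes notation and treats the unconstrained case. In Section \ref{sec:special} we prove the lower bound for a special family of sets and derive the last two consequences. Section \ref{sec:general} contains the main result. In Section \ref{sec:nested} we show that copying can be avoided for nested families.

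\section{Preliminaries}\label{sec:prelim}

Let $\cS=\{S_i\}_{i\in I}$ be a family of distinct nonempty subsets of $J$, where $|I|=m\ge1$ and $|J|=n$, and let $0\le l\le u\le n$ be integers. For $Z\subseteq J$, let $v^Z=(\delta,z)$ be the point in which $z$ is the incidence vector $\chi^Z$ and $\delta_i=1$ exactly when $Z\cap S_i=\emptyset$. Then $X^{l,u}=X^{l,u}(\cS)=\{v^Z:l\le|Z|\le u\}$. We write $z(Q)=\sum_{j\in Q}z_j$, $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. Logarithms are to base 2, and all constants hidden by asymptotic notation are absolute.

\subsection{Extended formulations and slack matrices}

The \emph{extension complexity} $\xc(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$. Equations are not counted. Passing to a face, an affine section or a projection cannot increase it. For a finite set $X$ we write $\xc(X)$ for $\xc(\conv(X))$.

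The \emph{nonnegative rank} $\rank_+(M)$ is the least number of nonnegative rank-one matrices with sum $M$. We use the following form of the factorization theorem.

\begin{thm}[Yannakakis \cite{yannakakis}]\label{thm:yan}
Take finitely many points of a polytope $P$ and finitely many valid inequalities for $P$, each tight at one of these points. Let $M$ be the matrix of slacks of the inequalities at the points. Then $\xc(P)\ge\rank_+(M)$.
\end{thm}

Indeed, by linear programming duality the slack of each such inequality is a nonnegative combination of the slacks of any extended formulation.

\subsection{Atoms and the unconstrained case}

The \emph{type} of $j\in J$ is $\{i\in I:j\in S_i\}$. Elements of empty type are \emph{free}. The other elements are partitioned by type into \emph{atoms} $A_1,\dots,A_p$, where $p<2^m$. For $K\subseteq[p]$, let $T(K)$ be the union of the types of the atoms indexed by $K$.

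The \emph{pattern} of $Z\subseteq J$ is the union of the types of its elements. If the pattern is $H$, then the $\delta$-part of $v^Z$ is $\delta^H:=\chi^{I\setminus H}$, and $Z$ lies in the set $J_H$ of elements whose type is contained in $H$. Define
\[
\Pi^0=\conv\big\{(\delta^{T(K)},\chi^K):K\subseteq[p]\big\},\qquad
\Pi=\conv\big\{(\chi^K,e_{T(K),|K|}):K\subseteq[p]\big\},
\]
where the unit vectors $e_{H,k}$ are indexed by $H\subseteq I$ and $0\le k\le p$.

\begin{lem}\label{lem:dp}
We have $\xc(\Pi)=O(8^m)$ and $\xc(\Pi^0)=O(4^m)$.
\end{lem}
\begin{proof}
Form an acyclic network with nodes $(a,H,k)$, where $0\le k\le a\le p$ and $H\subseteq I$. From $(a-1,H,k)$, one arc skips atom $a$ and enters $(a,H,k)$. Another selects it and enters $(a,H\cup T(\{a\}),k+1)$. The paths from $(0,\emptyset,0)$ to the last layer correspond to the sets $K$, and the path of $K$ ends at $(p,T(K),|K|)$. Hence $\Pi$ is a linear image of the polytope of unit flows, which has one inequality per arc. For $\Pi^0$, omit the counter $k$.
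\end{proof}

Without a cardinality constraint, the elements of an atom interact with the rest of the problem through a single variable. This is a simple instance of decomposability (cf.\ \cite{decomp}).

\begin{prop}\label{prop:free}
We have $\xc(X^{0,n})\le 4n+\xc(\Pi^0)=O(n+4^m)$.
\end{prop}
\begin{proof}
Consider the system
\[
(\delta,y)\in\Pi^0,\qquad 0\le z\le1,\qquad z_j\le y_a\le z(A_a)\quad(a\in[p],\ j\in A_a).
\]
Every $v^Z$ satisfies it when $y$ indicates the atoms met by $Z$. Conversely, given a solution, choose a random set $K$ such that $(\delta^{T(K)},\chi^K)$ has mean $(\delta,y)$. If $y_a>0$, then the vector $(z_j/y_a)_{j\in A_a}$ lies in the unit cube and has sum at least 1. It is therefore the mean incidence vector of a random nonempty subset of $A_a$. Independently of $K$, draw these subsets, and draw each free element $j$ with probability $z_j$. Let $Z$ consist of the free elements drawn and the subsets with $a\in K$. Then $v^Z$ has mean $(\delta,z)$.
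\end{proof}

\section{Special case: sets indexed by words}\label{sec:special}

Fix integers $g,N\ge1$ and $L\ge2$, and let $u_0=gN+1$. The ground set consists of a block $C$ with $gN$ elements and blocks $B_{t,i}$ with $N$ elements each, for $t\in[g]$ and $i\in[L]$. The blocks are disjoint, so there are $g(L+1)N$ elements in all. Each block $B$ is ordered, and $B[k]$ denotes its first $k$ elements. For every word $h\in[L]^g$ we take the set
\[
S_h=\bigcup_{t\in[g]}\ \bigcup_{i\ne h_t}B_{t,i}.
\]

\subsection{A family of points and inequalities}

For $a\in[N]^g$ write $|a|=\sum_ta_t$, and define
\begin{align*}
Z(a,h)&=C[u_0-|a|]\ \cup\ \bigcup_{t\in[g]}B_{t,h_t}[a_t],\\
Q(a,h)&=C[u_0-1-|a|]\ \cup\ \bigcup_{t\in[g]}B_{t,h_t}[a_t]\ \cup\ S_h.
\end{align*}
Then $|Z(a,h)|=u_0$ and $|Q(a,h)\setminus S_h|=u_0-1$. For every $l\le u_0$, the inequality
\begin{equation}\label{eq:one}
z(Q(a,h))+\delta_h\le u_0
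\end{equation}
is valid for $X^{l,u_0}$. It follows from the cardinality constraint if $\delta_h=0$, and from $z(S_h)=0$ if $\delta_h=1$. It is one of the single-monomial inequalities $z(Q)+(u-|Q\setminus S_i|)\delta_i\le u$ that appear in \cite{nested,two}.

The set $Z(a',h')$ is disjoint from $S_h$ if and only if $h=h'$. Hence the slack of \eqref{eq:one} at $v^{Z(a',h')}$ is
\begin{equation}\label{eq:M}
M(a,h;a',h')=|Z(a',h')\setminus Q(a,h)|-\mathbf 1[h=h'].
\end{equation}
We need only two kinds of entries of this matrix.

\begin{lem}\label{lem:entries}
Let $a,a'\in[N]^g$ and $h,h'\in[L]^g$.
\begin{enumerate}
\item[(i)] If $a'=a$, then $M(a,h;a',h')=\mathbf 1[h\ne h']$.
\item[(ii)] If $a'-a$ is a positive multiple of the unit vector $e_t$ and $h_t\ne h'_t$, then $M(a,h;a',h')=0$.
\end{enumerate}
\end{lem}
\begin{proof}
The block $B_{t,h'_t}$ lies in $S_h$ whenever $h'_t\neq h_t$. Therefore
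\[
|Z(a',h')\setminus Q(a,h)|=(1+|a|-|a'|)^++\sum_{t:\,h_t=h'_t}(a'_t-a_t)^+.
\]
This equals 1 in case (i) and 0 in case (ii).
\end{proof}

The next proof combines the two classical lower bounds on nonnegative rank, namely ordinary rank and the pattern of zeros (see \cite{fkpt}). Each diagonal block needs many rank-one terms, and the zeros keep a term from serving many blocks.

\begin{prop}\label{prop:rank}
We have $\rank_+(M)\ge L^gN/(2g)$.
\end{prop}
\begin{proof}
Write $M$ as a sum of $r$ nonnegative rank-one terms. Call a term \emph{active at $a$} if it is nonzero on the diagonal block $M(a,\cdot\,;a,\cdot)$. By Lemma \ref{lem:entries}(i), this block is the all-ones matrix minus the identity, which has rank $L^g$. So at least $L^g$ terms are active at each $a\in[N]^g$.

Fix a term $f(a,h)f'(a',h')$, and let $E$ be the set of points at which it is active. For each $a\in E$ choose words $h(a)$ and $h'(a)$ with $f(a,h(a))>0$ and $f'(a,h'(a))>0$. They are different by Lemma \ref{lem:entries}(i). Lemma \ref{lem:entries}(ii) gives
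\begin{equation}\label{eq:agree}
h(a)_t=h'(a')_t\qquad\text{whenever $a,a'\in E$ and $a'-a$ is a positive multiple of $e_t$.}
\end{equation}

Given $a\in E$, choose $t$ with $h(a)_t\ne h'(a)_t$. We claim that $a$ is the first or the last point of $E$ on its line in direction $e_t$. Otherwise this line contains a point $a^-\in E$ before $a$ and a point $a^+\in E$ after it. Applying \eqref{eq:agree} to the pairs $(a,a^+)$, $(a^-,a^+)$ and $(a^-,a)$ yields
\[
h(a)_t=h'(a^+)_t=h(a^-)_t=h'(a)_t,
\]
a contradiction.

The grid $[N]^g$ has $gN^{g-1}$ axis-parallel lines, so $|E|\le2gN^{g-1}$. Counting the pairs of a term and a point at which it is active gives $r\cdot 2gN^{g-1}\ge L^gN^g$.
\end{proof}

By Lemma \ref{lem:entries}(i), every row of $M$ contains a zero, so Theorem \ref{thm:yan} applies whenever $M$ occurs as a matrix of slacks.

\subsection{Two consequences}

We first compare the same family with and without the cardinality constraint.

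\begin{thm}\label{thm:square}
Let $m=g^g$ with $g\ge3$, and let $n\ge m$. There are a family of $m$ sets on a ground set $J$ with $|J|\le n$ and a bound $u$ such that
\[
\xc(X^{0,|J|})=O(n)\qquad\text{and}\qquad\xc(X^{l,u})\ge\frac{mn}{6\log^3m}\quad\text{for all }l\le u.
\]
For $n=m$, the cardinality constraint raises the extension complexity from $O(n)$ to $\Omega(n^2/\log^3n)$.
\end{thm}
\begin{proof}
Take the sets $S_h$ with $L=g$, $N=\lfloor n/(g(g+1))\rfloor\ge n/(3g^2)$ and $u=u_0$. Since $g\le\log m$, the lower bound follows from Theorem \ref{thm:yan} and Proposition \ref{prop:rank}.

By Proposition \ref{prop:free}, it remains to show that $\xc(\Pi^0)=O(m)$. The atoms are the blocks $B_{t,i}$. For a binary vector $y=(y_{t,i})$, let $\sigma_t$ be $0$, $i$ or $*$ according as the support of $(y_{t,1},\dots,y_{t,L})$ is empty, equals $\{i\}$, or has at least two elements. The vector $\sigma$ determines $\delta=\delta(\sigma)$, as $\delta_h=1$ exactly when $\sigma_t\in\{0,h_t\}$ for all $t$.

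Introduce a probability vector $(\pi_\sigma)$, and let $\pi^t_c$ be the sum of its entries with $\sigma_t=c$. Impose
\[
\delta=\sum_\sigma\pi_\sigma\delta(\sigma),\qquad y_{t,i}=\pi^t_i+w_{t,i},\qquad0\le w_{t,i}\le\pi^t_*,\qquad\sum_{i}w_{t,i}\ge2\pi^t_*.
\]
Every vertex of $\Pi^0$ extends to a solution. Conversely, given a solution, draw $\sigma$ according to $\pi$. When $\sigma_t=*$, draw a subset of $[L]$ of size at least two with mean incidence vector $(w_{t,i}/\pi^t_*)_i$. This expresses $(\delta,y)$ as a convex combination of vertices of $\Pi^0$. The system has $(g+2)^g+g(2g+1)=O(m)$ inequalities.
\end{proof}

We next consider all pairs of monomials. The description in \cite{two} uses a variable for the union of the two sets, which represents the product $\delta_{ii'}=\delta_i\delta_{i'}$. Let the \emph{pairwise relaxation} be the polytope in the variables $z_j$, $\delta_i$ and $\delta_{ii'}$ obtained by imposing that description on every pair and projecting out the variables for intersections. Equivalently, each $(\delta_i,\delta_{i'},\delta_{ii'},z)$ must lie in the convex hull of its feasible binary values. Applying Balas' model to each pair gives a formulation of size $O(m^2n)$. One might hope that different pairs can share most of these inequalities, but in general they cannot.

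\begin{cor}\label{cor:pairs}
Let $m\ge4$ be a power of two and let $n\ge2m$. There is a CCMS with $m$ monomials and at most $n$ variables whose pairwise relaxation has extension complexity $\Omega(m^2n/\log^2m)$.
\end{cor}
\begin{proof}
Let $L=2$, $g=2\log(m/2)$, $N=\lfloor n/(3g)\rfloor\ge1$ and $l\le u=u_0$. Split each $S_h$ into its part with $t\le g/2$ and its part with $t>g/2$. These parts form a family of $2\cdot2^{g/2}=m$ sets, and each of the $m^2/4$ sets $S_h$ is the union of a pair of them. With $\delta_h$ read as the variable of that pair, the pairwise relaxation satisfies \eqref{eq:one} and contains the points given by the sets $Z(a,h)$. Now apply Theorem \ref{thm:yan} and Proposition \ref{prop:rank}.
\end{proof}

\section{General case}\label{sec:general}

Section \ref{sec:special} spends one monomial on each word. We now encode exponentially many words with $m$ monomials, and then give a formulation of nearly matching size for arbitrary families.

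\subsection{The lower bound}

The words will correspond to patterns of equal size. Two kinds of new elements are needed. The first kind creates a face on which all patterns have that size. On this face, the second kind plays the role of the variables $\delta_h$.

\begin{lem}\label{lem:encode}
Let $b\ge2$, $g,N\ge1$ and $L=\binom b{\lfloor b/2\rfloor}$. There are a family of $gb$ sets on
\[
g(L+1)N+L^g+gb(gN+4)
\]
elements and a bound $u$ such that $\xc(X^{l,u})\ge L^gN/(2g)$ for all $l\le u$.
\end{lem}
\begin{proof}
Let $I=[g]\times[b]$, and let $T_1,\dots,T_L$ be the subsets of $[b]$ of size $\lfloor b/2\rfloor$. For $h\in[L]^g$, put $H(h)=\bigcup_t(\{t\}\times T_{h_t})$. These sets are distinct and all have size $q=g\lfloor b/2\rfloor$. Let $u_1=u_0+1$. We specify the family by listing the elements and their types:
\begin{enumerate}
\item the block $C$, which is free, and the blocks $B_{t,i}$, of type $\{t\}\times T_i$;
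\item for each $e\in I$, a set $D_e$ of $u_1+2$ elements of type $\{e\}$;
\item for each word $h$, one element $w_h$ of type $H(h)$.
\end{enumerate}
Let $D=\bigcup_eD_e$, $W=\{w_h:h\in[L]^g\}$ and $u=q(u_1+2)+u_1$.

We first show that
\begin{equation}\label{eq:face}
z(D)-(u_1+1)\sum_{e\in I}(1-\delta_e)\le q
\end{equation}
is valid. Let $Z$ be a set with $|Z|\le u$ and pattern $H$, so that the sum in \eqref{eq:face} equals $|H|$. If $|H|\le q$, then $z(D)\le(u_1+2)|H|$ and the left-hand side is at most $|H|$. If $|H|>q$, then it is at most $u-(u_1+1)(q+1)=q-1$. So \eqref{eq:face} defines a face $F$ of $\conv(X^{l,u})$. Every vertex $v^Z$ of $F$ has $|H|=q$ and $|Z\cap D|=q(u_1+2)$, and hence $|Z\setminus D|\le u_1$.

We next show that
\begin{equation}\label{eq:onface}
z(Q(a,h))+z(W)+z_{w_h}\le u_1
\end{equation}
holds at every vertex $v^Z$ of $F$. If $w_h\notin Z$, then the left-hand side is at most $|Z\setminus D|$. If $w_h\in Z$, then the pattern of $Z$ contains $H(h)$ and has the same size, so it equals $H(h)$. Consequently $Z\cap W=\{w_h\}$, and $Z$ misses every block $B_{t,i}$ with $i\ne h_t$. The left-hand side is then at most $(u_0-1)+2=u_1$.

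Finally, the set
\[
Z(a',h')\cup\{w_{h'}\}\cup\bigcup_{e\in H(h')}D_e
\]
has exactly $u$ elements and gives a vertex of $F$. The slack of \eqref{eq:onface} at this vertex is the entry \eqref{eq:M}. Theorem \ref{thm:yan}, applied to $F$, and Proposition \ref{prop:rank} complete the proof.
\end{proof}

\begin{prop}\label{prop:lower}
For all sufficiently large $m$ and all $n\ge2^m$, we have $\tau(m,n)\ge2^{m-4\sqrt{m\log m}}\,n$.
\end{prop}
\begin{proof}
Apply Lemma \ref{lem:encode} with $b=\lceil\sqrt{m\log m}\rceil$, $g=\lfloor m/b\rfloor$ and $N=\lfloor n/(12m^22^b)\rfloor$. For large $m$ we have $g,N\ge1$ and $b<m$. Since $L\le2^{b-1}$, the number of elements is at most $2^{m-1}+6m^22^bN\le n$. Since $L\ge2^b/(b+1)$,
\[
\frac{L^gN}{2g}\ \ge\ \frac{2^{m-b}}{(b+1)^{m/b}}\cdot\frac n{48m^32^b}\ \ge\ 2^{\,m-3\sqrt{m\log m}-O(\log m)}\,n.\qedhere
\]
\end{proof}

\subsection{An extended formulation with $O(m^22^m)$ copies}

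There are at most $2^m$ patterns, but fixing the pattern leaves a set covering problem with a cardinality constraint. Balas' model therefore does not directly give the bound we want. We also keep track of the number $k$ of atoms that are met. A separate copy for every value of $k$ would cost another exponential factor, so copies will be indexed by short fingerprints of $k$, as in randomized equality testing \cite{kn}.

We may assume that
\begin{equation}\label{eq:wlog}
l=u>m\quad\text{and there are at least $u$ free elements.}
\end{equation}
To see this, first add $u-l$ free elements and replace $l$ by $u$. The original set is a projection of the new one. Next add $m+1$ free elements and increase $l=u$ by $m+1$, and then add $u$ further free elements. Fixing these two groups to 1 and 0, respectively, recovers the previous convex hull as a face. The ground set now has $O(n+m)$ elements.

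Assign to each $k\in\{0,\dots,p\}$ a word $c(k)\in\{0,1\}^{6m}$ so that any two of the words differ in at least a quarter of their positions. A greedy choice works, because $p<2^m$ and a Hamming ball of radius $3m/2$ has at most $2^{5m}$ points. For $s\in[6m]$, let $\mathcal P_s$ be the partition of $\{0,\dots,p\}$ according to the pair
\[
\big(k\bmod16m,\ c(k)_s\big).
\]
It has at most $32m$ classes.

For each $s\in[6m]$, $H\subseteq I$ and $R\in\mathcal P_s$, introduce a \emph{copy} $(z^{s,H,R},y^{s,H,R})\in\R^J\times\R^p$. The formulation consists of the constraints
\begin{align}
&(y,\lambda)\in\Pi,\qquad\delta=\sum_{H,k}\lambda_{H,k}\,\delta^H,\label{f:master}\\
&(z,y)=\sum_{H\subseteq I}\sum_{R\in\mathcal P_s}(z^{s,H,R},y^{s,H,R}),\qquad s\in[6m],\label{f:link}
\end{align}
and of the following constraints on each copy $(\bar z,\bar y)=(z^{s,H,R},y^{s,H,R})$, where $\mu=\sum_{k\in R}\lambda_{H,k}$:
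\begin{align}
&0\le\bar z_j\le\mu\quad(j\in J_H),\qquad\bar z_j=0\quad(j\notin J_H),\label{f:box}\\
&\bar z_j\le\bar y_a\le\bar z(A_a)\quad(a\in[p],\ j\in A_a),\label{f:atom}\\
&\bar z(J)=u\mu,\qquad\sum_{a\in[p]}\bar y_a=\sum_{k\in R}k\lambda_{H,k}.\label{f:count}
\end{align}

Every $v^Z\in X^{u,u}$ extends to a solution. Let $K$ index the atoms met by $Z$, and take the corresponding vertex of $\Pi$. For each $s$, give the value $(\chi^Z,\chi^K)$ to the copy with $H=T(K)$ and $|K|\in R$, and set the other copies to zero.

\subsection{Exactness of the formulation}

Fix weights $\alpha\in\R^J$. In each atom $A_a$ choose an element of largest weight, call it the \emph{leader}, and denote its weight by $\omega_a$. All other elements, including the free ones, are \emph{ordinary}. For $H\subseteq I$ define the convex function
\[
\psi_H(\theta)=u\theta+\sum_{j\in J_H\text{ ordinary}}(\alpha_j-\theta)^+.
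\]
We start with a Lagrangian bound for a single copy.

\begin{lem}\label{lem:copy}
For every $\theta\in\R$, constraints \eqref{f:box}--\eqref{f:count} imply
\[
\alpha^T\bar z\le\omega^T\bar y+\sum_{k\in R}\lambda_{H,k}\big(\psi_H(\theta)-k\theta\big).
\]
\end{lem}
\begin{proof}
For every atom $A_a\subseteq J_H$,
\[
\sum_{j\in A_a}(\alpha_j-\theta)\bar z_j\le(\omega_a-\theta)\bar y_a+\mu\sum_{j\in A_a\text{ ordinary}}(\alpha_j-\theta)^+.
\]
If $\omega_a\ge\theta$, this follows from $\bar z_j\le\bar y_a$ for the leader and from \eqref{f:box} for the other elements. If $\omega_a<\theta$, the left-hand side is at most $(\omega_a-\theta)\bar z(A_a)\le(\omega_a-\theta)\bar y_a$. A free element satisfies $(\alpha_j-\theta)\bar z_j\le\mu(\alpha_j-\theta)^+$, and all variables of atoms outside $J_H$ vanish. Add these inequalities and use \eqref{f:count}.
\end{proof}

Now fix a set $H$ of the form $T(K)$. Let $V_H$ be the largest weight of a set with $u$ elements and pattern $H$; such a set exists by \eqref{eq:wlog}. Call $k$ \emph{admissible} if $T(K)=H$ for some $K$ with $|K|=k$. The admissible values form an interval that starts at or below $m$ and ends at the number of atoms in $J_H$. For admissible $k$, put
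\[
G(k)=\max\Big\{\sum_{a\in K}\omega_a:T(K)=H,\ |K|=k\Big\},\qquad\Lambda_k(\theta)=G(k)+\psi_H(\theta)-k\theta.
\]
The next lemma shows that fingerprints carry enough information to choose the multipliers. Near one critical value, they identify $k$. Far from it, the bound has enough room to absorb their errors.

\begin{lem}\label{lem:mult}
There are functions $\theta_s:\{0,\dots,p\}\to\R$, for $s\in[6m]$, such that $\theta_s$ is constant on each class of $\mathcal P_s$ and
\[
\frac1{6m}\sum_{s=1}^{6m}\Lambda_k(\theta_s(k))\le V_H\qquad\text{for every admissible }k.
\]
\end{lem}
\begin{proof}
Write $V=V_H$ and $\psi=\psi_H$. List the elements of $J_H$ by nonincreasing weight, and let $\omega_{(1)}\ge\omega_{(2)}\ge\cdots$ be the weights of the leaders in this list. If $i-1$ and $i$ are admissible, then $\gamma_i=G(i)-G(i-1)$ satisfies
\begin{equation}\label{eq:incr}
\gamma_i\ge\omega_{(i)},\qquad\text{and}\qquad\gamma_i\le\omega_{(i-m)}\quad\text{if }i>m.
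\end{equation}
For the first bound, an optimal set of $i-1$ atoms misses one of the best $i$ atoms, which can be added. For the second, at most $m$ atoms of an optimal set of $i$ atoms already cover $H$. Among the others, one has leader weight at most $\omega_{(i-m)}$ and can be removed.

For $r=0,\dots,m$, let $t_r$ be the weight of element number $u-r$ in the list. Let $k_r$ be $r$ plus the number of leaders among the first $u-r$ elements. Then $t_0\le\dots\le t_m$ and $k_{r+1}-k_r\in\{0,1\}$. The first $u-r$ elements include exactly $u-k_r$ ordinary ones, and their total weight is $\psi(t_r)-k_rt_r$. If $k_r$ is admissible, adding the leaders of a set that attains $G(k_r)$ gives a set with $u$ elements and pattern $H$. Thus
\begin{equation}\label{eq:anchor}
\Lambda_{k_r}(t_r)\le V\qquad\text{whenever $k_r$ is admissible.}
\end{equation}
Let $\eta=t_m-t_0$. Between $t_0$ and $t_m$ the slope of $\psi$ lies in $[k_0,k_m]$, so
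\begin{equation}\label{eq:slope}
k_0\eta\le\psi(t_m)-\psi(t_0)\le k_m\eta.
\end{equation}
We now estimate $\Lambda_k$ for admissible $k$ on either side of $[k_0,k_m]$.

\textbf{Case 1:} $k\ge k_m$. Since $k_m\ge m$, the value $k_m$ is admissible, and
\[
\Lambda_k(\theta)=\Lambda_{k_m}(\theta)+\sum_{i=k_m+1}^k(\gamma_i-\theta).
\]
By \eqref{eq:incr}, every $\gamma_i$ in this sum is at most $t_m$, and it is at most $t_0$ if $i>k_0+m$. By \eqref{eq:anchor} and \eqref{eq:slope}, we have $\Lambda_{k_m}(t_m)\le V$ and $\Lambda_{k_m}(t_0)\le V+(k_m-k_0)\eta$. Hence
\[
\Lambda_k(t_m)\le V-(k-k_0-m)^+\eta,\qquad\Lambda_k(t_0)\le V+m\eta.
\]

\textbf{Case 2:} $k\le k_0$. Since $J_H$ contains at least $k_0$ atoms, the value $k_0$ is admissible, and
\[
\Lambda_k(\theta)=\Lambda_{k_0}(\theta)-\sum_{i=k+1}^{k_0}(\gamma_i-\theta).
\]
By \eqref{eq:incr}, every $\gamma_i$ in this sum is at least $t_0$, and it is at least $t_m$ if $i\le k_m-m$. We also have $\Lambda_{k_0}(t_0)\le V$ and $\Lambda_{k_0}(t_m)\le V+(k_m-k_0)\eta$. Hence
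\[
\Lambda_k(t_0)\le V-(k_0-k-m)^+\eta,\qquad\Lambda_k(t_m)\le V+m\eta.
\]

Together with \eqref{eq:anchor}, the two cases show that each admissible $k$ has a multiplier $t(k)\in[t_0,t_m]$ with $\Lambda_k(t(k))\le V$. Call an admissible $k$ \emph{near} if $|k-k_0|<8m$, and \emph{far} otherwise. Let $\bar t=(t_0+t_m)/2$. For far $k$, the two cases and the convexity of $\Lambda_k$ give
\begin{equation}\label{eq:far}
\Lambda_k(\bar t)\le V-3m\eta,\qquad\Lambda_k(\theta)\le V+m\eta\quad\text{for all }\theta\in[t_0,t_m].
\end{equation}

Near values have distinct residues modulo $16m$, so a class of $\mathcal P_s$ contains at most one of them. On a class containing a near value $k'$, let $\theta_s=t(k')$. On every other class, let $\theta_s=\bar t$. The required inequality holds for near $k$, since $\theta_s(k)=t(k)$ for all $s$.

A far value $k$ has the same residue as at most one near value. By the choice of the words $c(\cdot)$, we therefore have $\theta_s(k)=\bar t$ for at least a quarter of the indices $s$. By \eqref{eq:far}, the average is at most $\frac14(V-3m\eta)+\frac34(V+m\eta)=V$.
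\end{proof}

\begin{prop}\label{prop:upper}
Under assumption \eqref{eq:wlog}, system \eqref{f:master}--\eqref{f:count} is an extended formulation of $\conv(X^{u,u})$. Consequently, every CCMS satisfies $\xc(X^{l,u})=O(m^22^mn+8^m)$.
\end{prop}
\begin{proof}
Take a solution of the system and an objective $\alpha^Tz+\beta^T\delta$. For each $H$ of the form $T(K)$, let $\theta^H_s$ be the functions from Lemma \ref{lem:mult}. For any other $H$, all $\lambda_{H,k}$ vanish and we set $\theta_s^H=0$. Apply Lemma \ref{lem:copy} to the copy $(s,H,R)$ with the value of $\theta_s^H$ on $R$. Summing over $H$ and $R$, using \eqref{f:link}, and averaging over $s$ gives
\[
\alpha^Tz+\beta^T\delta\le\omega^Ty+\sum_{H,k}\lambda_{H,k}\Big(\beta^T\delta^H+\frac1{6m}\sum_{s}\big(\psi_H(\theta^H_s(k))-k\theta^H_s(k)\big)\Big).
\]
The right-hand side is linear in $(y,\lambda)\in\Pi$. At the vertex given by $K$, with $H=T(K)$, Lemma \ref{lem:mult} bounds it by $\beta^T\delta^H+V_H$. This is the objective value of a point of $X^{u,u}$. As the objective was arbitrary, $(\delta,z)\in\conv(X^{u,u})$.

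There are at most $192m^22^m$ copies. Each has $O(n+m)$ inequalities, counting the elements added for \eqref{eq:wlog}. By Lemma \ref{lem:dp}, the polytope $\Pi$ needs $O(8^m)$ more.
\end{proof}

Propositions \ref{prop:free}, \ref{prop:lower} and \ref{prop:upper} together give our main result.

\begin{thm}\label{thm:main}
For all sufficiently large $m$ and all $n\ge4^m$,
\[
2^{\,m-4\sqrt{m\log m}}\;n\ \le\ \tau(m,n)\ \le\ O(m^22^mn).
\]
In the same range, every unconstrained multilinear set has extension complexity $O(n)$.
\end{thm}

\begin{rmk}
Either cardinality bound alone suffices for the lower bounds in Theorems \ref{thm:square} and \ref{thm:main}. The constructions allow both $l=0$ and $l=u$, and $\conv(X^{u,u})$ is a face of $\conv(X^{u,|J|})$.
\end{rmk}

\section{Nested case}\label{sec:nested}

For nested sets $S_1\subset\dots\subset S_m$, Balas' model has size $O(mn)$, which can be quadratic in $n$. We show that here the copies can be replaced by a single majorization constraint.

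Write $v\prec w$ if $v$ is a convex combination of permutations of $w$. For $v,w\in[0,1]^r$, this holds if and only if the two vectors have the same sum and $\sum_j(t-v_j)^+\le\sum_j(t-w_j)^+$ for all $t\in[0,1]$ \cite{moa}. Sorting networks give an extended formulation of size $O(r\log r)$ for $\{(v,w):w_1\le\dots\le w_r,\ v\prec w\}$ \cite{goemans,kp}.

After adding $u-l$ free elements, we may assume that $l=u$, and we ignore the trivial case $u=0$. We discard the sets with $|S_i|>|J|-u$, whose variables are identically zero. Put $S_0=\emptyset$, $S_{m+1}=J$, $\delta_0=1$ and $\delta_{m+1}=0$. In this section, for $i=0,\dots,m$, let
\[
A_i=S_{i+1}\setminus S_i,\qquad\mu_i=\delta_i-\delta_{i+1},\qquad d_j=1-\delta_{i+1}\quad(j\in A_i).
\]

\begin{lem}\label{lem:major}
The polytope $\conv(X^{u,u})$ is given by
\[
\mu\ge0,\qquad z(A_i)\ge\mu_i\quad(i<m),\qquad0\le z\le d,\qquad(d-z,\mathbf 1_u)\prec(d,\mathbf 0_u),
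\]
where $\mathbf 1_u$ and $\mathbf 0_u$ consist of $u$ ones and $u$ zeros.
\end{lem}
\begin{proof}
The linear inequalities are valid, so assume that they hold. Let
\[
P_i=\{z\in[0,1]^J:z(S_i)=0,\ z(J)=u\}.
\]
This polytope is integral and stays so when $z(A_i)\ge1$ is added. Hence $(\delta,z)\in\conv(X^{u,u})$ if and only if $z=\sum_i\mu_iz^i$, where $z^i\in P_i$ and $z^i(A_i)\ge1$ for $i<m$. Here and below, only indices with $\mu_i>0$ are considered.

We first show that the conditions $z^i(A_i)\ge1$ can be dropped. If $z\in\sum_i\mu_iP_i$, choose a decomposition that maximizes $\sum_{i<m}z^i(A_i)$, and suppose that $z^i(A_i)<1$ for some $i<m$. Since $z(A_i)\ge\mu_i$, there are $k<i$ and $j\in A_i$ with $z^k_j>0$. The vector $z^i$ has sum greater than $u-1$ outside $S_{i+1}$, and so has at least $u$ positive entries there. The vector $z^k$ cannot equal 1 on all of them. Choose $j'\notin S_{i+1}$ with $z^i_{j'}>0$ and $z^k_{j'}<1$. For small $\varepsilon>0$, add $\varepsilon(e_j-e_{j'})/\mu_i$ to $z^i$ and subtract $\varepsilon(e_j-e_{j'})/\mu_k$ from $z^k$. This increases $z^i(A_i)$ and preserves $z^k(A_k)$, a contradiction.

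A weighted sum of matroid base polytopes is the base polytope of the weighted sum of their rank functions \cite[Chapter 44]{schrijver}. So $z\in\sum_i\mu_iP_i$ if and only if $z(J)=u$ and, for every $Q\subseteq J$,
\[
z(Q)\le\sum_i\mu_i\min\{u,|Q\setminus S_i|\}=\int_0^1\min\big\{u,|\{j\in Q:d_j>s\}|\big\}\,ds=\min_{0\le t\le1}\Big(ut+\sum_{j\in Q}(d_j-t)^+\Big).
\]
The last equality holds because the count in the integral is nonincreasing in $s$. Maximizing the violation over $Q$, we obtain the equivalent condition
\[
\sum_{j\in J}\big(z_j-(d_j-t)^+\big)^+\le ut\qquad\text{for all }t\in[0,1],
\]
which is familiar from preemptive scheduling with deadlines \cite{horn}. Its $j$th summand equals $(t-d_j+z_j)^+-(t-d_j)^+$. Together with $z(J)=u$, this is the stated majorization.
\end{proof}

\begin{thm}
Every nested family satisfies $\xc(X^{l,u})=O(n\log n)$, and this bound is attained up to a constant factor.
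\end{thm}
\begin{proof}
The constraints $\mu\ge0$ fix the order of the entries of $(d,\mathbf 0_u)$. The upper bound therefore follows from Lemma \ref{lem:major} and the sorting network formulation.

For the lower bound, take $J=[2m]$, $S_i=[i]$ and $l=u=m$. Consider the section with $\mu_i=1/(m+1)$ for all $i$ and $z_j=d_j$ for all $j\in S_m$. In any decomposition $z=\sum_i\mu_iz^i$, the vector $z^i$ must equal 1 on $S_m\setminus S_i$. On the $m$ free elements, it is an arbitrary point of the unit cube with sum $i$. The sum of these hypersimplices is the permutahedron, whose extension complexity is $\Omega(m\log m)$ \cite{goemans}.
\end{proof}

\section{Conclusions}

For large $n$, a cardinality constraint multiplies the worst-case size of a formulation for $m$ monomials by $2^{m-o(m)}$. Up to a factor $2^{o(m)}$, one must pay for a copy of the variables for every value of $\delta$, and this also suffices. Our bounds still differ by a factor $2^{O(\sqrt{m\log m})}$, and we do not know whether the lower bound can be raised to $2^mn/m^{O(1)}$. Theorem \ref{thm:square} also leaves open whether a cardinality constraint can raise the extension complexity of a multilinear set by more than a polynomial.

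\end{document}
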